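# Tight Limits on Centroid Approximation via Spectral Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Although projecting a cluster centroid onto the span of $l$ uniformly sampled points is known to raise the kernel k-means distortion by an expected fraction $\varepsilon_l\le 1/l$, the plain sample average has the same guarantee. We determine how much the projection gains in the worst case over positive semi-definite kernels. Among clusters with a given normalized covariance spectrum, the supremum of $\sum_l\varepsilon_l$ equals the entropy of that spectrum, up to an additive absolute constant. At a single sample size the gain can still be very small: among clusters of rank at most $d$, the supremum of $l\varepsilon_l$ is $1-\Theta(d^{-1/3})$ for all $l\ge d\ge4$.

## 1 Introduction

Exact centroids make each iteration of kernel k-means [8] quadratic in the number of points. The CATS algorithm of Kang, Lim and Jung [12] avoids this cost by projecting each centroid onto the span of $l$ points sampled from its cluster. Its guarantee, an expected relative excess distortion of at most $1/l$, is proved by replacing the projection with the sample average, for which the bound goes back to Inaba, Katoh and Imai [11]. Faster rates for optimally weighted samples are known in kernel quadrature, with sampling distributions adapted to the kernel [1] or with uniform sampling and a bounded kernel [4]. The bounds of [4] are the closest to our setting. They involve the largest kernel value, logarithmic factors and non-sharp leading constants, so they do not determine the error relative to the distortion of the cluster. Precise formulas for random projections are also known for sub-Gaussian sketches of matrices with large stable rank [5].

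In this paper, we show that the relative error, summed over all sample sizes, is at most the entropy of the spectrum of the cluster plus an absolute constant. This needs no bound on the kernel and no tail assumption, and we construct a matching cluster for every spectrum. We then show that a cluster of rank $d$ can keep the error close to $1/l$ at sample sizes arbitrarily larger than $d$, and we find the exact order of the saving that low rank guarantees. To our knowledge, both results are new.

## 2 Preliminaries

### 2.1 Kernel Spectra

Let $\kappa$ be a positive semi-definite kernel with feature map $\phi$. A cluster $C$ is a list of $m$ points, with repetitions allowed. Its centroid is $\mathbf m_C$, and its distortion $D_C=\sum_{i\in C}\|\phi(\mathbf x_i)-\mathbf m_C\|^2$ is assumed positive. For $i$ uniform in $C$, put
$$X=\frac{\phi(\mathbf x_i)-\mathbf m_C}{\sqrt{D_C/m}},\qquad \Sigma=E[XX^\top].$$
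Then $EX=0$ and $\operatorname{tr}\Sigma=1$.

We call the nonzero eigenvalues $p=(p_1,\dots,p_d)$ of $\Sigma$ the *spectrum* of $C$, and $d$ its *rank*. They are also the nonzero eigenvalues of the centered Gram matrix, divided by its trace. Define
$$H(p)=\sum_i p_i\ln\frac1{p_i},\qquad H_h(p)=\sum_i p_i\min\Big\{h,\ln\frac1{p_i}\Big\}.$$
Here $H(p)\le\ln d$ is the von Neumann entropy of $\Sigma$, studied for kernels in [2].

### 2.2 Centroid Approximation

Let $S$ consist of $l$ points drawn uniformly from $C$. All our results hold both with and without replacement; in the latter case $S=C$ when $l\ge m$. Let $D_S$ be the least distortion of $C$ about a center in $\mathrm{Span}(S)$. The quantity of interest is
$$\varepsilon_l=\frac{E[D_S]-D_C}{D_C}=\frac{E\operatorname{dist}^2(\mathbf m_C,\mathrm{Span}(S))}{D_C/m}.$$

For independent copies $X_1,X_2,\dots$ of $X$, let $\rho_l=E\operatorname{dist}^2(0,\operatorname{aff}(X_1,\dots,X_l))$, where $\operatorname{aff}$ denotes the affine hull. Then
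$$\varepsilon_l\le\rho_l\le 1/l. \tag{1}$$
The first inequality holds because the span contains the affine hull, and the distinct indices among independent draws can be completed to a uniform sample without replacement. The second holds because the affine hull contains the sample average.

## 3 Construction

We use two families of clusters, both with the linear kernel.

The first realizes a prescribed spectrum $p$. We approximate the normal distribution $N(0,\operatorname{diag}(p))$ by a finite set with the same mean and covariance. We then append a large constant coordinate, which makes spans behave like affine hulls.

The second postpones the error to large sample sizes. Fix $\eta\in(0,1)$ and a rational number $L>1$, and let $\mathbf e_0,\dots,\mathbf e_d$ be orthonormal. The *diluted cluster* places a fraction $1/(dL)$ of its points at each of
$$\sqrt\eta\,\mathbf e_0+\mathbf e_1,\ \dots,\ \sqrt\eta\,\mathbf e_0+\mathbf e_d, \tag{2}$$
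and the rest at the origin. Matching the centroid along $\mathbf e_0$ forces weight onto the few sampled points of (2). Each of them then introduces an error in a direction of its own.

### 3.1 Analysis

For a finite set $A$ of sample sizes, let $h(A)=\sum_{l\in A}1/l$. The bound of [12] gives $\sum_{l\in A}\varepsilon_l\le h(A)$. Our first result, proved in Appendix A, replaces $h(A)$ by the truncated entropy.

**Theorem 1.**

*(a) For every cluster with spectrum $p$ and every finite set $A$ of sample sizes,*
$$\sum_{l\in A}\varepsilon_l\le H_{h(A)}(p)+15 .$$

*(b) For every spectrum $p$ and every $A=\{1,\dots,R\}$, some cluster with spectrum $p$ has*
$$\sum_{l\in A}\varepsilon_l\ge H_{h(A)}(p)-8 .$$

*In particular, the supremum of $\sum_{l\ge1}\varepsilon_l$ over clusters of all sizes with spectrum $p$ lies between $H(p)-8$ and $H(p)+15$.*

For example, the set $A$ of sample sizes at which $\varepsilon_l\ge\theta/l$ has $h(A)\le(H(p)+15)/\theta$. So however large the cluster is, the bound $1/l$ is tight within a fixed factor on only $O(1+H(p))$ dyadic scales.

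The next result, proved in Appendix B, shows that these scales can lie arbitrarily far out.

**Theorem 2.**

*(a) The diluted cluster has rank $d$, and it satisfies $\varepsilon_l>(1-4\eta)/l$ whenever $L/\eta^2\le l\le\eta dL$. The same inequality holds for these points under the Gaussian kernel $\exp(-r\|\mathbf x-\mathbf y\|^2)$, for all sufficiently small $r>0$.*

*(b) There is an absolute constant $c>0$ such that, for all $l\ge d\ge4$,*
$$1-4d^{-1/3}\ \le\ \sup_{C:\ \operatorname{rank}(C)\le d}\ l\,\varepsilon_l\ \le\ 1-c\,d^{-1/3}.$$

With $\eta=1/\ln d$, the errors in the window of part (a) sum to $(1-o(1))\ln d$ as $d\to\infty$. Thus nearly all the error that Theorem 1 permits at rank $d$ can occur in a window whose position is set freely by $L$.

## 4 Examples

The choice $l=n^\delta$ in [12] suggests measuring sample sizes on a logarithmic scale. Draw $l\in\{1,\dots,R\}$ with probability proportional to $1/l$, and put $h=h(\{1,\dots,R\})$. The ratio of the true error to the bound $1/l$ then has mean $h^{-1}\sum_{l\le R}\varepsilon_l$. By Theorem 1, the worst case of this mean for spectrum $p$ is $H_h(p)/h+O(1/h)$. Table 1 evaluates it for four spectra.

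| Spectrum | Limit of the worst-case mean ratio |
|---|---|
| $p_i=1/d$, with $d=\lceil R^{\theta}\rceil$ | $\min\{\theta,1\}$ |
| $p_i\propto 1/i$ for $i\le R$ | $1/2$ |
| $p_i=O(i^{-\beta})$, with $\beta>1$ | $0$, at rate $O(1/\ln R)$ |
| one eigenvalue $1-w$ and $R$ eigenvalues $w/R$ | $w$ |

Table 1: Limits as $R\to\infty$, with $\theta$, $\beta$ and $w$ fixed.

Our constants are not optimized, so these conclusions are asymptotic. They concern one centroid computation, and we make no claim about a whole run of CATS.

## Appendix A: Proof of Theorem 1

### A.1 Upper Bound

For independent copies $Y_1,Y_2,\dots$ of a random vector $Y$, let $Q_j$ be the orthogonal projection onto $\operatorname{span}(Y_1,\dots,Y_j)^\perp$, with $Q_0=I$. The first lemma uses a regularized sampling estimator in the manner of [1, 10].

**Lemma 1.** *If $\|Y\|^2\le s$ always and $\Gamma=E[YY^\top]$, then $E[Q_j]\preceq(I+j\Gamma/s)^{-1}$.*

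*Proof.* Given $x$, let $w=(I+j\Gamma/s)^{-1}x$ and $W=s^{-1}\sum_{i\le j}\langle Y_i,w\rangle Y_i$. The vector $W$ lies in the span. Its mean is $x-w$, and its total variance is at most $(j/s)\,w^\top\Gamma w$. Hence
$$E\|Q_jx\|^2\le E\|x-W\|^2\le\|w\|^2+(j/s)\,w^\top\Gamma w=x^\top w.\qquad\square$$

Replacing some samples by zero can only shrink their span. So we may also bound $E[Q_j]$ by applying Lemma 1 to a truncation of $Y$.

The second lemma combines an ordered estimator [6] with the device of projecting out earlier samples [7].

**Lemma 2.** *Let $\mu=EY$ and $b_j=E[Y1_{\|Y\|^2>j}]$. For $j\ge1$, with $Y$ independent of the samples,*
$$E\|Q_j\mu\|^2\le\|b_j\|^2+\frac1{j^2}\sum_{i=0}^{j-1}E\big[\|Q_iY\|^2\,1_{\|Y\|^2\le j}\big].$$

*Proof.* The vectors $\xi_i=Q_{i-1}\big(Y_i1_{\|Y_i\|^2\le j}-(\mu-b_j)\big)$ are martingale differences. For $i\le j$ we have $Q_jQ_{i-1}=Q_j$ and $Q_jY_i=0$. Therefore
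$$Q_j\mu=Q_j\Big(b_j-\frac1j\sum_{i\le j}\xi_i\Big).$$
The vector in parentheses has expected squared norm $\|b_j\|^2+j^{-2}\sum_iE\|\xi_i\|^2$. Bounding each conditional variance by the second moment gives the claim. $\square$

Fix $A$, and write $h=h(A)$ and $A'=\{l-1:l\in A,\ l\ge2\}$. Then $\sum_{j\in A'}1/j\le h+1$. On $[0,1]$, define
$$f(u)=\min\{h,\ln(1/u)\},\qquad g(u)=\int_0^uf\ \le\ u\min\{h,\,1+\ln(1/u)\},$$
with $f(0)=h$. The function $g$ is concave and continuously differentiable. For symmetric $U,V$ with eigenvalues in $[0,1]$, the inequalities of Klein and Peierls (see [3]) give
$$\operatorname{tr}\big[f(V)(V-U)\big]\le\operatorname{tr}g(V)-\operatorname{tr}g(U),\qquad \operatorname{tr}g(U)\le\sum_ig(U_{ii}). \tag{3}$$

The key step is to order the points by norm and charge each point to the increase it causes in a trace potential. Such telescoping is familiar from online learning [9].

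**Lemma 3.** *Let $Y$ be uniform on $y_1,\dots,y_m$, and suppose that $M=E[YY^\top]$ has trace $1$. Then*
$$\sum_{j\in A'}E\|Q_j\mu\|^2\le5+\operatorname{tr}g(M).$$

*Proof.* We sum the two terms of Lemma 2 separately. For an independent copy $Y'$ of $Y$,
$$\sum_{j\ge1}\|b_j\|^2\le E\big[\|Y\|\|Y'\|\min\{\|Y\|^2,\|Y'\|^2\}\big]\le E\big[\|Y\|^2\|Y'\|^2\big]=1 .$$

Order the points so that $s_r=\|y_r\|^2$ is non-decreasing, and put $M_r=\frac1m\sum_{q\le r}y_qy_q^\top$. Points with $s_r=0$ contribute nothing. For the others, apply Lemma 1 to the truncation of $Y$ that keeps the first $r$ points. This gives
$$E\|Q_iy_r\|^2\le y_r^\top(I+iM_r/s_r)^{-1}y_r .$$
So the second terms of Lemma 2 sum to at most $\frac1m\sum_ry_r^\top T_{s_r}(M_r)\,y_r$, where
$$T_s(u)=\sum_{j\in A',\ j\ge s}\ \frac1{j^2}\sum_{i=0}^{j-1}\frac1{1+iu/s}.$$

We claim that $T_s(u)\le4+f(u)$ on $[0,1]$. First, $T_s(u)\le\sum_{j\in A'}1/j\le h+1$. Next, for $u>0$, put $J=\lceil s\rceil$, drop the condition $j\in A'$, and exchange the sums.

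- The terms with $i<J$ total at most $J\sum_{j\ge J}j^{-2}\le2$.
- The term with $i=J$ is at most $\sum_{j>J}j^{-2}\le1$.
- The terms with $i>J$ total at most
$$\sum_{i>J}\frac1{i(1+iu/s)}\le\int_s^\infty\frac{dt}{t(1+tu/s)}=\ln\Big(1+\frac1u\Big)\le1+\ln\frac1u .$$

This proves the claim. Finally, the first inequality in (3) gives
$$\tfrac1m\,y_r^\top f(M_r)\,y_r\le\operatorname{tr}g(M_r)-\operatorname{tr}g(M_{r-1}).$$
Summing over $r$ bounds the second terms by $4+\operatorname{tr}g(M)$. $\square$

We now prove part (a). Condition on the first sample of $X$ being $z$. Put $a=1+\|z\|^2$ and $Y=(X-z)/\sqrt a$. Then $\mu=-z/\sqrt a$, and $M=(\Sigma+zz^\top)/a$ has trace $1$. The squared distance from $0$ to the affine hull of $z$ and $j$ further samples is $a\|Q_j\mu\|^2$.

The matrix $M$ is a sum of outer products of vectors with squared norms $p_1/a,\dots,p_d/a$ and $\|z\|^2/a$. The Gram matrix of these vectors has the same nonzero eigenvalues as $M$. Applying the second inequality in (3) to it, we obtain
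$$a\operatorname{tr}g(M)\le\sum_ia\,g(p_i/a)+a\,g(\|z\|^2/a)\le\big(H_h(p)+1+\ln a\big)+a .$$
The last term uses $t\ln(1+1/t)\le1$ at $t=\|z\|^2$.

We have $Ea=2$, $E\ln a\le\ln2$ and $\rho_1=1$. Thus (1) and Lemma 3 yield
$$\sum_{l\in A}\varepsilon_l\le1+E\big[6a+1+\ln a\big]+H_h(p)\le H_h(p)+15.\qquad\square$$

### A.2 Lower Bound

The case $R=1$ is trivial, so assume $R\ge2$. We first compute $\rho_l$ for $X\sim N(0,\operatorname{diag}(p))$. Let $\sigma_k$ be the $k$-th elementary symmetric polynomial of $p$.

**Lemma 4.** *For this distribution, $\rho_1\cdots\rho_k\ge\sigma_k/(4k)$ for all $k\ge1$.*

*Proof.* We may assume $k\le d$, since otherwise $\sigma_k=0$. An orthogonal change of the $l$ samples turns them into independent copies $\sqrt l\,\bar X,Z_1,\dots,Z_{l-1}$ of $X$, where $\bar X$ is the sample average. The affine hull of the samples is $\bar X+\operatorname{span}(Z_1,\dots,Z_{l-1})$. Hence $l\rho_l=E\Delta_l$, where
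$$\Delta_l=\operatorname{dist}^2\big(X_l,\operatorname{span}(X_1,\dots,X_{l-1})\big).$$

The product $\Delta_1\cdots\Delta_k$ is the Gram determinant of $X_1,\dots,X_k$. By the Cauchy–Binet formula, it equals $\sum_{|I|=k}\big(\prod_{i\in I}p_i\big)(\det G_I)^2$, where each $G_I$ is a $k\times k$ standard Gaussian matrix. Each $(\det G_I)^2$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_k$. Using the concavity of the logarithm twice,
$$\ln(k!\,\rho_1\cdots\rho_k)\ge E\ln(\Delta_1\cdots\Delta_k)\ge\ln\sigma_k+\sum_{j=1}^kE\ln\chi_j^2 .$$

Now $E\ln\chi_j^2=\psi(j/2)+\ln2$, where $\psi$ is the digamma function. For $j=1$ this is $-1.27\ldots>-\ln4$. For $j\ge2$ it is at least $\ln(j-1)$, by the standard bound $\psi(x)\ge\ln(x-\frac12)$. So the last sum is at least $\ln((k-1)!/4)$. $\square$

Let $W(t)=\prod_{l\le R}\max\{1,t\rho_l\}$. By Lemma 4, $\sigma_kt^k\le4kW(t)$ for $1\le k\le R$.

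The numbers $\sigma_kt^k/\prod_i(1+p_it)$, for $k\ge0$, form a probability distribution with mean $\sum_ip_it/(1+p_it)\le t$. At least half of its mass therefore lies on $k\le2t$. For $1\le t\le R/2$, this gives
$$\prod_i(1+p_it)\le2\Big(1+\sum_{1\le k\le2t}4k\Big)W(t)\le26\,t^2\,W(t).$$
Since $\int_0^\infty t^{-2}\ln\max\{1,t\rho\}\,dt=\rho$, we get
$$\sum_{l\le R}\rho_l=\int_0^\infty\frac{\ln W(t)}{t^2}\,dt\ge\sum_i\int_1^{R/2}\frac{\ln(1+p_it)}{t^2}\,dt-(2+\ln26).$$

Restrict the $i$-th integral to $t\le t_i=\min\{R/2,1/p_i\}$ and use $\ln(1+x)\ge x-x^2/2$. The integral is then at least $p_i(\ln t_i-\frac12)$. As $\ln(R/2)\ge h-1-\ln2$, we conclude that
$$\sum_{l\le R}\rho_l\ge H_h(p)-3.5-\ln52>H_h(p)-8. \tag{4}$$

It remains to pass to a finite cluster. Take empirical measures of $m$ independent Gaussian points. Correct each by an affine map so that its mean is $0$ and its covariance is exactly $\operatorname{diag}(p)$. Almost surely these maps can be chosen to tend to the identity, so the corrected measures converge weakly to the Gaussian. Fix such a sequence.

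A sample of fixed size, drawn with or without replacement, then converges in law to an independent Gaussian sample. For $l\le d$, the squared distance $\Delta$ from $0$ to the affine hull is nonnegative and continuous at almost every Gaussian sample. By Fatou's lemma, $\liminf_mE\Delta\ge\rho_l$. For $l>d$ this is trivial, because $\rho_l=0$. So the strict inequality (4) holds for some finite $m$.

Finally, append a coordinate equal to $b$ to every point. The spectrum does not change. The squared distance from the centroid to the span of a sample becomes
$$\min_t\{b^2(1-t)^2+t^2\Delta\}=\frac{b^2\Delta}{b^2+\Delta},$$
which tends to $\Delta$ as $b\to\infty$. A sufficiently large $b$ proves part (b). Letting $R\to\infty$ in (a) and (b) gives the last assertion of the theorem. $\square$

## Appendix B: Proof of Theorem 2

### B.1 Lower Bound

The $d+1$ distinct points of the diluted cluster are affinely independent, so its rank is $d$. Its centroid is $L^{-1}\big(\sqrt\eta\,\mathbf e_0+d^{-1}\sum_{i\ge1}\mathbf e_i\big)$, and $D_C/m\le(1+\eta)/L$.

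Suppose the sample contains $J\ge1$ distinct points of (2), and give them weights $\alpha_i$. Put $t=\sum_i\big(\alpha_i-1/(dL)\big)$. Count only the error along $\mathbf e_0$ and the $J$ sampled directions. The squared distance to the centroid is then at least
$$\eta\Big(t-\frac{1-J/d}L\Big)^2+\frac{t^2}J\ \ge\ \frac{\eta\,(1-J/d)^2}{L^2(1+\eta J)} .$$
The final bound also holds for $J=0$. It is convex and decreasing in $J\in[0,d]$, and $EJ\le\lambda:=l/L$. For $\eta^{-2}\le\lambda\le\eta d$, Jensen's inequality gives
$$l\varepsilon_l\ge\frac{(1-\lambda/d)^2}{1+\eta}\cdot\frac{\eta\lambda}{1+\eta\lambda}\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2>1-4\eta .$$

Now consider the Gaussian kernel on the distinct points $\mathbf x_0,\dots,\mathbf x_d$. Take any center in $\mathrm{Span}(S)$ and subtract the centroid. Write the coefficient vector of the difference as $\beta+t\mathbf u$, where $\mathbf u$ is the indicator of one sampled point and $\sum_i\beta_i=0$. Then $v=\sum_i\beta_i\mathbf x_i$ is the difference between a point of the affine hull of the sample and the mean, both in the input space. By affine independence, $\|\beta\|=O(\|v\|)$, where the constants here and below depend only on the point set.

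Expanding the exponential as $r\to0$, the squared error in feature space is
$$t^2+2r\|v\|^2+O\big(r|t|\|\beta\|+r^2(t^2+\|\beta\|^2)\big)\ge2r(1-O(r))\|v\|^2 .$$
The distortion $D_C$ is $2r(1+O(r))$ times its value for the linear kernel. Hence $\varepsilon_l$ is at least $1-O(r)$ times its value for the linear kernel. This proves part (a).

For the lower bound in part (b), take $\eta$ slightly larger than $d^{-1/3}$. Since $l\ge d$, there is a rational $L>1$ with $\eta^{-2}\le l/L\le\eta d$. Apply part (a) and let $\eta$ decrease to $d^{-1/3}$. $\square$

### B.2 Upper Bound

Let $l\ge d\ge4$, and put $\zeta=1-l\rho_l\ge0$. By (1), it suffices to prove $\zeta\ge cd^{-1/3}$. Write $\Sigma_s=E[XX^\top1_{\|X\|^2\le s}]$. We describe two ways of improving the sample average $\bar X$ within the affine hull.

**Lemma 5.** *For $s>0$, let $\nu=\Pr[\|X\|^2\le s]$, $b=E[X1_{\|X\|^2\le s}]$ and $\Gamma_s=\nu\Sigma_s-bb^\top$. Then $\nu\ge1-1/s$ and $\|b\|^2\le1/s$. The matrix $\Gamma_s$ satisfies $0\preceq\Gamma_s\preceq\Sigma$, and its eigenvalues $\gamma_i$ satisfy*
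$$2\zeta\ge\sum_i\frac{\gamma_i^2}{\gamma_i+16s/l}.$$

*Proof.* The bound on $\nu$ is Markov's inequality. The bound on $b$ follows from it by Cauchy–Schwarz, since $b=-E[X1_{\|X\|^2>s}]$.

Let $k=\lfloor l/4\rfloor\ge l/8$. Let $P$ project onto the span of the vectors $Y_i=(X_{2i}-X_{2i-1})/\sqrt2$ for $i\le k$. The point $\bar X-l^{-1}P\sum_{j>2k}X_j$ lies in the affine hull. Its expected squared norm is $l^{-2}\big(l-(l-2k)E\operatorname{tr}(P\Sigma)\big)$. Thus $2\zeta\ge E\operatorname{tr}(P\Sigma)$.

Truncate $Y_i$ to the event that both of its samples have squared norm at most $s$. The truncated vector has squared norm at most $2s$. Its second moment matrix is $\Gamma_s$, so $0\preceq\Gamma_s\preceq E[Y_iY_i^\top]=\Sigma$. By Lemma 1,
$$E\operatorname{tr}(P\Sigma)\ge\operatorname{tr}\Big[\Big(I-\big(I+\tfrac{k}{2s}\Gamma_s\big)^{-1}\Big)\Gamma_s\Big]=\sum_i\frac{\gamma_i^2}{\gamma_i+2s/k}.\qquad\square$$

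**Lemma 6.** *For a set $B$, let $\pi_B=\Pr[X\in B]$, $v_B=E[\|X\|^21_B(X)]$ and $b_B=E[X1_B(X)]$. Then*
$$\zeta\ge\frac{(v_B-\pi_B)^2}{l\|b_B\|^2+6}.$$

*Proof.* Let $k=\lfloor l/2\rfloor\ge l/3$ and $Z=k^{-1}\sum_{i\le k}1_B(X_{2i})(X_{2i}-X_{2i-1})$. Every point $\bar X-\theta Z$ lies in the affine hull. By independence,
$$E\langle\bar X,Z\rangle=\frac{v_B-\pi_B}l,\qquad E\|Z\|^2\le\|b_B\|^2+\frac{v_B+\pi_B}k\le\|b_B\|^2+\frac6l .$$
Minimizing $E\|\bar X-\theta Z\|^2$ over $\theta$ gives the claim. $\square$

Put $c_0=1296$. We may assume $\zeta<1/(12c_0)$, since otherwise the desired bound holds with $c=1/(12c_0)$. Let $s_1$ and $s_2$ be the least values of $s$ at which $\operatorname{tr}\Sigma_s$ reaches at least $1/3$ and $2/3$, respectively.

*Step 1: the variance is carried by rare points.* Let $s=\max\{s_1,12\}$. Then $\operatorname{tr}\Gamma_s\ge\frac{11}{36}-\frac1{12}=\frac29$. Also, $\Gamma_s$ has trace at most $1$ and rank at most $d$. Lemma 5 and Cauchy–Schwarz give
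$$2\zeta\ge\frac{(2/9)^2}{1+16sd/l}.$$
Hence $\zeta>0$, and $s\ge l/(c_0\zeta d)>12$. So $s=s_1$, and
$$\frac1{s_2}\le\frac1{s_1}\le\frac{c_0\zeta d}l\le c_0\zeta<\frac1{12}. \tag{5}$$

*Step 2: the rare points have a large mean.* Let $B=\{x:s_1\le\|x\|^2\le s_2\}$ and $B'=\{x:\|x\|^2\ge s_2\}$. Both sets have $v\ge1/3$ and $\pi\le1/s_1<1/12$. For each of them, Lemma 6 gives
$$l\|b\|^2\ge\frac1{16\zeta}-6\ge\frac1{32\zeta}. \tag{6}$$
Since $\|b_{B'}\|^2\le\pi_{B'}\le1/s_2$, it follows that $s_2/l\le32\zeta$.

*Step 3: no direction carries much of the truncated variance.* Let $\gamma$ be the largest eigenvalue of $\Gamma_{s_2}$. Lemma 5 and Step 2 give $\gamma^2\le2\zeta(\gamma+512\zeta)$, so $\gamma\le34\zeta$. By (5), the operator norm of $\Sigma_{s_2}$ satisfies
$$\|\Sigma_{s_2}\|\le\tfrac{12}{11}\big(\gamma+1/s_2\big)\le2c_0\zeta .$$

Cauchy–Schwarz in the direction of $b_B$ gives $\|b_B\|^2\le\pi_B\|\Sigma_{s_2}\|$. Combining this with (5) and (6),
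$$\frac1{32\zeta}\le l\|b_B\|^2\le\frac l{s_1}\cdot2c_0\zeta\le2c_0^2\zeta^2d .$$
Thus $\zeta\ge(64c_0^2d)^{-1/3}$, and part (b) holds with $c=1/(12c_0)$. $\square$
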